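# Mass lumping without an order barrier for control constrained elliptic problems with transversal kinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control constrained elliptic optimal control problem is discretized on meshes that do not depend on the active set. The nodal projection formula of the mass lumping scheme is smoothed on one side of the bounds, and the discrete solutions for several smoothing widths are combined linearly. We assume that the scaled adjoint state crosses the bounds transversally and away from the boundary. Under this assumption the kinks of the control do not limit the order of convergence. For smooth targets, elements of any degree $k\ge2$ reach every order below $k+1$ in $L^2$, on tori and on convex polygons with grading at the corners. On uniform periodic grids with $O(n)$ points per direction, the error in the maximum norm is $O(n^{-s-2+\delta})$ for targets in the Hölder class $C^s$, $s>3$, and $O(\exp(-n^\gamma))$, $\gamma<1/4$, for analytic targets.

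**Key words.** optimal control, control constraint, mass lumping, extrapolation, spectral accuracy, Gevrey regularity.

**AMS Subject Classifications.** 49M25, 65N30, 65N35, 65B05, 35R35

## 1 Introduction

The solution of a control constrained elliptic problem has kinks along the boundary of the active set, and their position is unknown. This restricts the accuracy of the usual discretizations. Piecewise constant controls give the order $h$, see Falk [1973], piecewise linear controls give $h^{3/2}$, see Rösch [2006], and postprocessing gives $h^2$, see Meyer and Rösch [2004]. The variational discretization of Hinze [2005] can profit from higher order elements. However, it then needs integrals over curved parts of cells, and it remains subject to the finite global smoothness of state and adjoint state. Exponential convergence is known for boundary control in two dimensions, where the kinks are points, see Wachsmuth and Wurst [2016].

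Rösch and Wachsmuth [2016] showed that mass lumping combines higher order elements with a purely nodal projection formula. They obtain the order $h^4$, up to a logarithm, in two dimensions. For this, the cells containing a kink are refined to the size $h^2$. Without that refinement their estimate is of order two.

We show that a nodal scheme can reach any order without locating the kinks. We solve several lumped convex problems on one mesh, form a linear combination of the adjoint states with explicit weights, and project it. Under the transversality assumption (T) below, we obtain the following rates for control, state and adjoint state.

- For smooth targets and elements of degree $k\ge2$ on a torus or a corner-graded convex polygon, the $L^2$-error is $O(h^{k+1-\delta})$. Here $\delta>0$ is arbitrary, and the number of discrete problems is independent of $h$. If the target is also analytic near the kinks, logarithmically many problems give $h^{k+1}$ up to logarithms (Theorem 6.1).
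- For trigonometric polynomials of degree $n$ on a torus of any dimension $d\ge2$, the error in the maximum norm is $O(n^{-s-2+\delta})$ for $C^s$-targets with noninteger $s>3$. Up to $\delta$, this is the optimal rate for the problem without constraints. For analytic targets the error is $O(\exp(-n^\gamma))$ for any $\gamma<1/4$ (Theorem 6.2).

Extrapolation in a regularization parameter is classical, see Fiacco and McCormick [1968]. It has been applied to prescribed surfaces by Hester et al. [2021] and by Beale and Tlupova [2024]. Smoothed projections of the kind used here appear in Chen and Mangasarian [1996]. Two things are new. The smoothing layer is moved to one side of the unknown kink, which makes extrapolation accurate up to the kink itself. Moreover, we bound all derivatives with respect to the layer width, uniformly as the width tends to zero (Theorem 4.3). The proof uses a hodograph transformation as in Kinderlehrer et al. [1978], the parameter trick of Angenent [1990], and a partial Schauder estimate of the type found by Fife [1963].

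Let $d\ge2$. Either $\Omega\subset\mathbb R^d$ is a bounded convex domain and $V$ is $H^1(\Omega)$ or $H_0^1(\Omega)$, or $\Omega=(\mathbb R/\mathbb Z)^d$ and $V=H^1(\Omega)$. Let $a$ be the $H^1$ inner product on $V$. We write $A=-\Delta+1$ for the associated operator and $S=A^{-1}$. For $\alpha>0$ and $y_d\in C(\bar\Omega)$ we study

$$
\text{Minimize }\ \frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\quad\text{s.t.}\quad y=Su,\quad -1\le u\le1. \tag{P}
$$

In the Neumann and periodic cases, arbitrary constant bounds reduce to these by an affine change of $u$ and $y_d$. We fix $\sigma>1$ and call a function *Gevrey* if its derivatives of order $j$ are bounded by $C^{j+1}j!^\sigma$.

## 2 Motivation

Let $P_0$ be the projection onto $[-1,1]$, and let $\bar z=S(y_d-\bar y)/\alpha$ be the scaled adjoint state. The solution of (P) is characterized by

$$
\bar u=P_0(\bar z),\qquad \alpha\bar z+S^2P_0(\bar z)=Sy_d .
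$$

We have $\bar z\in C(\bar\Omega)\cap C^1(\Omega)$. Throughout the paper we assume that

$$
\Gamma:=\{x\in\bar\Omega:|\bar z(x)|=1\}\subset\Omega\qquad\text{and}\qquad\nabla\bar z\ne0\ \text{ on }\Gamma. \tag{T}
$$

Let $V_h\subset V\cap C(\bar\Omega)$ be finite dimensional, with Galerkin solution operator $S_h$. Choose nodes $x_i$ and weights $\omega_i\ge0$, and put

$$
Q(v)=\sum_i\omega_iv(x_i),\qquad\|v\|_{M_L}^2=Q(v^2).
$$

The lumped-mass matrix is $M_L=\operatorname{diag}(\omega_i)$. With an approximation $y_{d,h}$ of the target, the discrete optimality system for $y_h,z_h\in V_h$ and the nodal values of $u_h$ is

$$
a(y_h,v_h)=Q(u_hv_h)\quad\forall v_h\in V_h,\qquad \alpha z_h=S_h(y_{d,h}-y_h),\qquad u_h(x_i)=P_\varepsilon(z_h(x_i)). \tag{1}
$$

For $\varepsilon=0$ and Lagrange nodes $x_i$, this is the scheme of Rösch and Wachsmuth [2016]. Its order is limited if the nodes are fixed in advance.

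**Proposition 2.1.** *On the torus there are a Gevrey target satisfying (T) and a constant $c>0$ with the following property. Suppose that $1\in V_h$, that $\sum_i\omega_i=1$, and that the nodes have at most $n$ different first coordinates. Then, for some translate of the target, the solution of (1) with $\varepsilon=0$ satisfies*

$$
\|u_h-\bar u\|_{M_L}+\|y_h-\bar y\|_{L^2}\ge c\,n^{-2}.
$$

*Proof.* Choose a periodic function $\bar z(x_1)>-1$ that equals one at exactly two points, with slopes $1$ and $-2$. Near these points let it solve the ordinary differential equation $\alpha A^2\bar z+P_0(\bar z)=0$, and let it be Gevrey elsewhere. It is the scaled adjoint state for the Gevrey target $y_d=S(\alpha A^2\bar z+P_0(\bar z))$. The two jumps of $\bar u'$ have different sizes. Hence the Fourier coefficients of $\bar u$ have modulus at least $c\,j^{-2}$ for $|j|>j_0$.

We use a standard argument from discrepancy theory, see Montgomery [1994]. Put $\mu_j=Q(e^{2\pi \mathrm ijx_1})$ and $L=(2j_0+2)n$. Positivity of the Fejér kernel gives $\sum_{|j|<L}|\mu_j|^2\ge L/n$. Since $|\mu_j|\le1$, we get $\sum_{j_0<|j|<L}|\mu_j|^2\ge1$. By Parseval's identity, some translate satisfies $|Q(\bar u)-\int\bar u|\ge c\,L^{-2}$. The assertion follows from $Q(u_h)=\int y_h$ and $\int\bar u=\int\bar y$. □

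We therefore modify the projection. Fix a nonincreasing Gevrey function $\theta$ with $\theta=0$ on $[1,\infty)$ and $\theta(t)+\theta(-t)=1$. Put $G(t)=-\int_t^\infty\theta$, so that $G(t)=\min(t,0)$ for $|t|\ge1$. Let $c_\theta=1/(6\|\theta'\|_\infty)\le1/3$. For $0<\kappa\le1/4$ and $0<|\varepsilon|\le c_\theta\kappa$, we define the odd function $P_\varepsilon$ by

$$
P_\varepsilon(1+t)=1+|\varepsilon|\,G\Big(\frac{t-2\varepsilon}{|\varepsilon|}\Big)+2\varepsilon\,\theta\Big(2+\frac t\kappa\Big),\qquad t\ge-1. \tag{2}
$$

The kink is rounded off for $t$ in the layer

$$
J_\varepsilon=[2\varepsilon-|\varepsilon|,\,2\varepsilon+|\varepsilon|].
$$

This layer lies on the active side if $\varepsilon>0$ and on the inactive side if $\varepsilon<0$. The last term of (2) confines the perturbation to a neighborhood of the bounds. The function $P_\varepsilon$ is smooth, has the range $[-1,1]$, and satisfies

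$$
0\le P_\varepsilon'\le2,\qquad|P_\varepsilon-P_0|\le5|\varepsilon|,\qquad P_\varepsilon(z)=P_0(z)\ \text{ if }\big||z|-1\big|\ge3\kappa. \tag{3}
$$

Let $\psi_\varepsilon$ be the convex conjugate of $z\mapsto\int_0^zP_\varepsilon$. It is strongly convex with domain $[-1,1]$, and (1) is the optimality system of

$$
\begin{aligned}
\text{Minimize}\quad&\frac12\|y_h-y_{d,h}\|_{L^2}^2+\alpha\,Q(\psi_\varepsilon(u_h))\\
\text{s.t.}\quad&a(y_h,v_h)=Q(u_hv_h)\quad\forall v_h\in V_h,\qquad-1\le u_h(x_i)\le1 .
\end{aligned}
$$

Thus (1) has a unique solution $(y_{\varepsilon,h},z_{\varepsilon,h},u_{\varepsilon,h})$.

Now choose $m\in\mathbb N$ and $0<\varepsilon_m\le c_\theta\kappa/m$. For $j=1,\dots,m$ put

$$
\varepsilon_j=\frac{j^2}{m^2}\,\varepsilon_m,\qquad\lambda_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j-1}m!^2}{(m-j)!\,(m+j)!}.
$$

These are the weights of polynomial extrapolation to $\varepsilon=0$. They satisfy $\sum_j\lambda_j=1$ and $|\lambda_j|\le2$. We set

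$$
(Y_h^\pm,Z_h^\pm)=\sum_{j=1}^m\lambda_j\,(y_{\pm\varepsilon_j,h},z_{\pm\varepsilon_j,h}),
$$

and our approximations are

$$
u^*=P_0(Z_h^+),\qquad(y^*,z^*)=\begin{cases}(Y_h^+,Z_h^+)&\text{where }|Z_h^+|\le1,\\(Y_h^-,Z_h^-)&\text{elsewhere.}\end{cases} \tag{4}
$$

The control $u^*$ is feasible and needs only the $m$ problems with positive $\varepsilon$.

## 3 Basic error estimate for the control problem

Fix $\beta\in(0,1)$ and $q<\infty$ with $1-d/q>\beta$. To include targets of finite smoothness, we use approximations $y_d^\kappa\in C(\bar\Omega)$. We call such a family *admissible* if there are a neighborhood $U_0\subset\Omega$ of $\Gamma$ and a constant $M$ such that, for all $\kappa$ and all multi-indices $\nu$,

$$
\|y_d^\kappa-y_d\|_{L^\infty(\Omega)}\le M\kappa,\qquad\|\partial^\nu y_d^\kappa\|_{C^{3,\beta}(U_0)}\le M\,(M/\kappa)^{|\nu|}\,|\nu|!^\sigma. \tag{5}
$$

If $y_d$ is Gevrey near $\Gamma$, then $y_d^\kappa=y_d$ is admissible.

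From now on an admissible family is fixed, and $\kappa\le\kappa_0$ with $\kappa_0$ sufficiently small. The constants $C,c,\kappa_0$ may depend on the problem, on this family and on $\theta$. They do not depend on $\kappa,\varepsilon,m$ or the mesh size.

For $|\varepsilon|\le c_\theta\kappa$, the undiscretized problem with target $y_d^\kappa$ and control cost $\alpha\int\psi_\varepsilon(u)$ has a unique solution. It satisfies

$$
\alpha z_\varepsilon+S^2P_\varepsilon(z_\varepsilon)=Sy_d^\kappa,\qquad u_\varepsilon=P_\varepsilon(z_\varepsilon),\qquad y_\varepsilon=Su_\varepsilon=y_d^\kappa-\alpha Az_\varepsilon. \tag{6}
$$

Let $X=S^2(L^q(\Omega))$ with the norm $\|v\|_X=\|A^2v\|_{L^q}$. The operator $S$ maps $L^q(\Omega)$ boundedly into $C(\bar\Omega)$. Hence the norm of $X$ controls $\|v\|_\infty$ and $\|Av\|_\infty$. It also controls the $W^{4,q}$-norm on compact subsets of $\Omega$, and compactly supported $W^{4,q}$-functions belong to $X$.

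**Lemma 3.1.** *For measurable $a_0$ with $0\le a_0\le2$, the operators $\alpha A^2+a_0:X\to L^q$ and $\alpha+S^2a_0:L^\infty\to L^\infty$ have inverses that are bounded independently of $a_0$.*

*Proof.* Let $g=\alpha A^2v+a_0v$. Testing with $v$ gives $\alpha\|v\|_{L^2}\le\|g\|_{L^2}$. Moreover,

$$
\alpha\|v\|_X\le\|g\|_{L^q}+2\|v\|_\infty^{1-2/q}\|v\|_{L^2}^{2/q}.
$$

Young's inequality yields $\|v\|_X\le C\|g\|_{L^q}$, and the Fredholm alternative yields surjectivity. The equation $\alpha v+S^2a_0v=g$ is equivalent to $(\alpha A^2+a_0)(v-g/\alpha)=-a_0g/\alpha$, which proves the second claim. □

**Lemma 3.2.** *We have*

$$
\|z_0-\bar z\|_\infty+\|y_0-\bar y\|_\infty\le C\|S(y_d^\kappa-y_d)\|_\infty, \tag{7}
$$

$$
\|z_\varepsilon-z_0\|_X\le C\kappa^{1/q}|\varepsilon|,\qquad\|z_\varepsilon-z_0\|_\infty\le|\varepsilon|/2. \tag{8}
$$

*Moreover, $z_\varepsilon-\bar z=O(\kappa)$ in $C^1$, and $z_\varepsilon$ is bounded in $W^{5,q}\subset C^{4,\beta}$, on compact subsets of $U_0$.*

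*Proof.* Write $P_0(z_0)-P_0(\bar z)=a_0(z_0-\bar z)$ and apply Lemma 3.1 to get (7). In the same way,

$$
(\alpha A^2+a_0)(z_\varepsilon-z_0)=(P_0-P_\varepsilon)(z_0)
$$

for another coefficient $0\le a_0\le2$. By (3) and (7), the right-hand side is bounded by $5|\varepsilon|$ and supported in $\{||\bar z|-1|\le C\kappa\}$. This set has measure $O(\kappa)$ by (T). Now (8) follows for small $\kappa_0$. The remaining claims follow from interior regularity in (6). □

The second estimate in (8) shows that the solution moves more slowly than the layer. Put $\Omega^+=\{|z_0|\le1\}$ and $\Omega^-=\{|z_0|\ge1\}$. Then

$$
|z_\varepsilon(x)|-1\notin J_\varepsilon\qquad\text{if }x\in\Omega^\pm\text{ and }\pm\varepsilon>0. \tag{9}
$$

Next we introduce coordinates near $\Gamma$. Choose $r\in(0,1/14)$ such that $\{||\bar z|-1|\le7r\}$ is a compact subset of $U_0$ on which $\nabla\bar z\ne0$. On this set, approximate $|\bar z|-1$ in $C^1$ by a polynomial $t$, which is trigonometric in the periodic case. Its zero set $\Sigma$ there is a compact analytic hypersurface. The flow of $\nabla t/|\nabla t|^2$ gives analytic coordinates $(x',t)$ on a neighborhood of the closure of

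$$
U\cong\Sigma\times(-6r,6r).
$$

Given any $\delta_0>0$, we can choose the polynomial and then $\kappa_0$ such that

$$
|z_\varepsilon|=1+t+\varphi_\varepsilon\quad\text{in }U,\qquad|\varphi_\varepsilon|+|\partial_t\varphi_\varepsilon|\le\delta_0. \tag{10}
$$

We fix a sufficiently small $\delta_0$. Outside the tube $\{|t|<r\}$ we then have $||z_\varepsilon|-1|\ge r/2>3\kappa$. There $u_\varepsilon$ locally equals $z_\varepsilon$, $1$ or $-1$, and the alternative does not depend on $\varepsilon$.

Let $(Y^\pm,Z^\pm)=\sum_j\lambda_j(y_{\pm\varepsilon_j},z_{\pm\varepsilon_j})$. We define the one-sided extrapolation error, the discretization error and the total error by

$$
\begin{aligned}
E&=\max_\pm\ \sup_{\Omega^\pm}\big(|Y^\pm-y_0|+|Z^\pm-z_0|\big),\\
e_h&=\sum_{\varepsilon\in\{\pm\varepsilon_1,\dots,\pm\varepsilon_m\}}\big(|y_{\varepsilon,h}-y_\varepsilon|+|z_{\varepsilon,h}-z_\varepsilon|\big),\\
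e^*&=|u^*-\bar u|+|y^*-\bar y|+|z^*-\bar z|.
\end{aligned}
$$

**Theorem 3.3.** *For every $x\in\Omega$,*

$$
e^*(x)\le C\big(\|S(y_d^\kappa-y_d)\|_\infty+E+e_h(x)\big). \tag{11}
$$

*If $\Gamma\ne\emptyset$ and $x$ belongs to exactly one of the sets $\{|Z_h^+|\le1\}$ and $\{|\bar z|\le1\}$, then $\operatorname{dist}(x,\Gamma)$ obeys the same bound.*

*Proof.* Put $d_0=||z_0(x)|-1|$ and $g=E+2e_h(x)$. By (8), we have $\|Z^\pm-z_0\|_X\le Cm\varepsilon_m\le C\kappa$. Thus $Z^\pm-z_0$ and $Y^\pm-y_0=-\alpha A(Z^\pm-z_0)$ are $O(\kappa)$ in $L^\infty(\Omega)$ and in $C^1(U)$.

If $x\in U$, the $t$-line through $x$ meets $\Omega^+\cap\Omega^-$ within the distance $Cd_0$. Otherwise $d_0\ge r/2$. For small $\kappa_0$ we conclude that

$$
|Y_h^\pm-y_0|(x)+|Z_h^\pm-z_0|(x)\le\begin{cases}g,&x\in\Omega^\pm,\\ g+d_0/2,&x\in\Omega.\end{cases}
$$

Let $x\in\Omega^+$. Then $|u^*-u_0|(x)\le g$, and $|Z_h^+(x)|>1$ is possible only if $d_0\le g$.

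Let $x\notin\Omega^+$, say $z_0(x)=1+d_0$. Then $Z_h^+(x)\ge1+d_0/2-g$. Again $|u^*-u_0|(x)\le g$, and $|Z_h^+(x)|\le1$ is possible only if $d_0\le2g$.

Hence (4) selects the wrong side only if $d_0\le2g$. In all cases $|y^*-y_0|(x)+|z^*-z_0|(x)\le2g$. Both assertions now follow from (7) and from $\operatorname{dist}(x,\Gamma)\le C||\bar z(x)|-1|$. □

Section 4 treats $E$, and Section 5 treats $e_h$.

## 4 Error estimates for the extrapolation

For $\varepsilon\ne0$, the map $\varepsilon\mapsto z_\varepsilon-z_0\in X$ is smooth by Lemma 3.1 and the implicit function theorem. By interior regularity, $z_\varepsilon(x)$ is jointly smooth for $x\in U_0$. It therefore suffices to prove a priori bounds.

### 4.1 Norms for formal power series

We use a version of the classical method of majorants. Let $v$ be a formal Taylor series in a vector variable $\xi$ and a scalar variable $\eta$, with coefficients in a Banach space. Write $v^\circ$ for $v$ minus its constant term. For $\rho,\tau>0$ and $L\in\mathbb N$ put

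$$
[\![v]\!]=\sum_{|\nu|+l\le L}\frac{\rho^{|\nu|}\,\tau^l}{l!\,(|\nu|+l)!^\sigma}\,\big\|\partial_\xi^\nu\partial_\eta^lv(0,0)\big\|.
$$

For vectors we add the norms of the components. We say that a function is *of type $(\kappa,\sigma)$* at a point if its derivatives there of every order $j\ge1$ have norm at most $\kappa(C/\kappa)^jj!^\sigma$. Gevrey functions are of this type for all $\kappa\le1$.

**Lemma 4.1.** *The following statements hold with constants independent of $L$ and $\kappa$.*

*(a) $[\![\eta v]\!]\le\tau[\![v]\!]$ and $[\![\eta\,\partial_{\xi_i}v]\!]\le(\tau/\rho)[\![v^\circ]\!]$.*

*(b) Let the coefficients of $v$ and the derivatives of $H$ at $v_0=v(0,0)$ lie in a commutative Banach algebra. If $H$ is of type $(\kappa,\sigma)$ at $v_0$ and $[\![v^\circ]\!]\le c\kappa$, then*

$$
[\![H(v)^\circ-DH(v_0)v^\circ]\!]\le C[\![v^\circ]\!]^2/\kappa.
$$

*In particular, the type $(\kappa,\sigma)$ is preserved under composition.*

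*(c) Let $B\ge1$, and let $\Psi\ge0$ be a continuous function of $\rho$ with $\Psi(0)=0$. Suppose that $\Psi\le B(\rho+\Psi^2/\kappa)$ whenever $\rho+\Psi\le\kappa/B$. Then $\Psi\le2B\rho$ for $\rho\le\kappa/(8B^2)$.*

*Proof.* Part (a) follows by comparing the weights.

For (b), consider a product of $j$ series without constant terms, and a term in Leibniz' formula whose factors have the orders $n_1,\dots,n_j\ge1$. Put $N=(n_1+\dots+n_j)!/(n_1!\cdots n_j!)$, so that $N\ge j!$. The Leibniz coefficient is at most $N$. The weight of the term is at most $N^{-\sigma}$ times the product of the individual weights. Therefore

$$
[\![v_1\cdots v_j]\!]\le j!^{1-\sigma}[\![v_1]\!]\cdots[\![v_j]\!].
$$

Inserting $v^\circ$ into the Taylor series of $H$, we bound the remainder by $\kappa\sum_{j\ge2}(C[\![v^\circ]\!]/\kappa)^j$. The last claim in (b) follows because a series in $\xi$ is of type $(\kappa,\sigma)$ precisely if $[\![v^\circ]\!]\le C\rho$ for all $\rho\le c\kappa$ and all $L$.

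In (c), the bounds $\rho,\Psi\le\kappa/(2B)$ imply $\Psi\le2B\rho$. By continuity, $\Psi$ cannot reach $\kappa/(2B)$ while $\rho\le\kappa/(8B^2)$. □

### 4.2 The transformed equation

We write the formulas for the components of $U$ on which $\bar z>0$. On the other components, $1+t$ is replaced by $-(1+t)$ and $\chi w$ by $-\chi w$.

Let $\chi(t)\in[0,1]$ be a Gevrey function that equals one for $|t|\le2r$ and zero for $|t|\ge3r$. Define $w=w_\varepsilon$ on $U$ by

$$
z_\varepsilon\circ\Phi=1+t-(1-\chi)w,\qquad\Phi(x',t)=(x',t+\chi(t)w(x',t)). \tag{12}
$$

This is the fixed point equation $w=-\varphi_\varepsilon(x',t+\chi w)$. By (10) it has a unique small solution, and $\partial_t(t+\chi w)\ge1/2$. By Lemma 3.2, the maps $w$, $\Phi$ and $\Phi^{-1}$ are bounded in $C^{4,\beta}$. We extend $\Phi$ by the identity outside $U$.

In a fixed finite atlas of $\Sigma$, let $j^4w=(\partial_{x'}^i\partial_t^jw)_{|i|+j\le4}$. Put $f=Ay_d^\kappa$ in $U_0$. Then $\alpha A^2z_\varepsilon+P_\varepsilon(z_\varepsilon)=f$ in $U$. By (3),

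$$
P_\varepsilon(1+t-(1-\chi)w)=P_\varepsilon(1+t)-1_{\{t<0\}}(1-\chi)w.
$$

Composing the equation with $\Phi$ and using the chain rule, we obtain

$$
\mathcal N_0(x,j^4w)-f(x',t+\chi w)+P_\varepsilon(1+t)=0. \tag{13}
$$

The function $\mathcal N_0$ is independent of $\varepsilon$ and $\kappa$, and it is Gevrey on a compact set containing all arguments that occur. The smoothed projection has become a source term that depends only on $t$.

Let $\mathcal L$ be the linearization of (13) with respect to $w$ at $w_\varepsilon$. By (12), a variation $v$ of $w$ corresponds to the variation $\dot z$ of $z$ given by

$$
\dot z\circ\Phi=-\mu v,\qquad\mu=1+\chi\,(\partial_t\varphi_\varepsilon)\circ\Phi.
$$

Since $z_\varepsilon$ solves the equation, the variation of the outer composition with $\Phi$ contributes nothing. Hence

$$
\mathcal Lv=\big[(\alpha A^2+P_\varepsilon'(z_\varepsilon))\dot z\big]\circ\Phi. \tag{14}
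$$

With $\mu=1$ outside $U$, this formula defines $\mathcal L$ on all of $\Omega$.

We work in the Banach algebra $\mathcal Y$ of functions on $U$ with finite norm

$$
\|g\|_{\mathcal Y}=\operatorname*{ess\,sup}_{|t|<6r}\|g(\cdot,t)\|_{C^\beta(\Sigma)}.
$$

It requires no regularity across the layer.

**Lemma 4.2.** *Let $v\in X$ with $j^4v\in\mathcal Y$, and let $\mathcal Lv$ vanish outside the tube $\{|t|\le5r\}$. Then*

$$
\|v\|_X+\|j^4v\|_{\mathcal Y}\le C\|\mathcal Lv\|_{\mathcal Y}.
$$

*Proof.* The function $\mu\ge1/2$ is bounded in $W^{4,q}(U)$, and $v+\dot z$ is supported in $\{|t|\le3r\}$. Thus $\|v\|_X$ and $\|\dot z\|_X$ are uniformly equivalent. By (14) and Lemma 3.1,

$$
\|v\|_{C^{3,\beta}(U)}\le C\|v\|_X\le C\|\mathcal Lv\|_{\mathcal Y}. \tag{15}
$$

For the fourth derivatives, first let $\mathcal L_0$ be a homogeneous elliptic operator of order four with constant coefficients on $\mathbb R^{d-1}\times\mathbb R$. Let $v$ have compact support, and write $[\cdot]$ for the supremum over $t$ of the $C^\beta$-seminorm in $x'$.

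If $|\nu|=4$ and $\partial^\nu\ne\partial_t^4$, the multiplier $\zeta^\nu/\mathcal L_0(\zeta)$ vanishes for $\zeta'=0$. The kernels of its dyadic pieces are therefore dilates of one Schwartz function whose integral in $x'$ is zero for every $t$. The piece of $\partial^\nu v$ at frequency $2^j$ is thus bounded by $C2^{-j\beta}[\mathcal L_0v]$. The Littlewood–Paley characterization of $C^\beta$ gives $[\partial^\nu v]\le C[\mathcal L_0v]$. Solving the equation for $\partial_t^4v$, we obtain $[D^4v]\le C[\mathcal L_0v]$.

The operator $\mathcal L$ is uniformly elliptic by (14). Its leading coefficients are uniformly Lipschitz, and the others are bounded in $\mathcal Y$ because $f$ is bounded in $C^{1,\beta}$. If $v$ is supported in a ball of radius $r_1$, then $\|D^4v\|_\infty\le Cr_1^\beta[D^4v]$. For a small fixed $r_1$, we can thus freeze the leading coefficients and absorb the error.

A partition of unity completes the proof, since all commutators and lower order terms are controlled by (15). Near $\partial U$ we use that $v$ solves a homogeneous equation with constant coefficients. □

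### 4.3 Derivatives with respect to the layer width

**Theorem 4.3.** *Let $0<|\varepsilon|\le c_\theta\kappa$, and let $x\in\Omega$ satisfy $|z_\varepsilon(x)|-1\notin J_\varepsilon$. Then*

$$
|\partial_\varepsilon^lz_\varepsilon(x)|+|\partial_\varepsilon^ly_\varepsilon(x)|\le\kappa\,(C/\kappa)^l\,l!^{\sigma+1}\qquad\text{for all }l\ge1,
$$

*where $C$ is independent of $l,x,\varepsilon$ and $\kappa$.*

*Proof.* We change $\varepsilon$ to $\varepsilon+\eta$ and stretch the variable $t$ so that it follows the layer. The stretching field has a derivative of size $1/|\varepsilon|$, but only its total variation will enter the estimates.

*Step 1: Parameters.* Let $b$ be a continuous, piecewise linear function with

$$
b(t)=t/\varepsilon\ \text{ on }J_\varepsilon,\qquad b(t)=0\ \text{ for }|t|\ge4r,\qquad\int|b'|\,\mathrm dt\le8. \tag{16}
$$

All constants below are independent of $b$. Consider

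$$
\eta\mapsto P_{\varepsilon+\eta}(1+t+\eta b(t)). \tag{17}
$$

For $t\in J_\varepsilon$, the argument of $G$ in (2) does not depend on $\eta$. For $t\notin J_\varepsilon$ and small $\eta$, it stays in a region where $G$ is linear. In both cases the term containing $G$ is affine in $\eta$ near zero, with bounded slope. Differentiating the term containing $\theta$ and using $|\varepsilon|\le\kappa$, we find that (17) is of type $(\kappa,\sigma)$ at $\eta=0$, uniformly in $t$.

We also need tangential shifts. Let $\pi$ be the nearest point projection onto $\Sigma$, which is analytic near $\Sigma$. Let $\chi_1(t)$ be a Gevrey function that equals one for $|t|\le4r$ and zero for $|t|\ge5r$. For small $\xi\in\mathbb R^d$ and $\eta$, and for $0\le j\le4$, define

$$
W(x',t)=w_{\varepsilon+\eta}\big(\pi(x'+\chi_1(t)\xi),t\big),\qquad W_j(x',t)=(\partial_t^jW)(x',t+\eta b(t)).
$$

We regard $\mathbf W=(\partial_{x'}^iW_j)_{|i|+j\le4}$ as a formal series in $(\xi,\eta)$. Its coefficients belong to $\mathcal Y$, and its constant term is $j^4w_\varepsilon$. Put

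$$
\Psi=[\![\mathbf W^\circ]\!]_{\mathcal Y}.
$$

In Steps 2 and 3 we assume $\tau\le\rho$ and $\rho+\Psi\le c\kappa$.

*Step 2: Expansion of the equation.* Transform (13) by the tangential shift and evaluate it at $(x',t+\eta b)$. This gives

$$
\mathcal N(x',t+\eta b,\xi,\mathbf W)+P_{\varepsilon+\eta}(1+t+\eta b)=0.
$$

Here $\mathcal N$ is a fixed Gevrey function minus the composition of $f$ with a fixed Gevrey map. That map involves no derivatives of $W$. By (5),

$$
\|(D^jf)\circ\Phi\|_{\mathcal Y}\le\kappa(C/\kappa)^jj!^\sigma\qquad(j\ge1).
$$

Hence $\mathcal N$, as a function of its last three arguments, is of type $(\kappa,\sigma)$ at $(t,0,j^4w_\varepsilon)$, with derivatives measured in $\mathcal Y$. Let $\mathcal N'$ be its derivative with respect to the last argument at this point, so that $\mathcal Lv=\mathcal N'j^4v$. Lemma 4.1(b) and the bound for (17) yield

$$
[\![\mathcal N'\mathbf W^\circ]\!]_{\mathcal Y}\le C(\rho+\Psi^2/\kappa). \tag{18}
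$$

*Step 3: Correction for the stretching.* Lemma 4.2 does not apply directly, because $\mathbf W$ is not of the form $j^4v$. Instead,

$$
\partial_tW_j=W_{j+1}+F_j,\qquad F_j=\eta\,b'\,W_{j+1},\qquad0\le j\le3.
$$

By the trace theorem in Hölder spaces, see Triebel [1983], there is a bounded linear operator

$$
\mathcal E:\prod_{j=0}^3C^{4-j,\beta}(\Sigma)\to C^{4,\beta}(\Sigma\times[0,\infty))
$$

with $\partial_t^j\mathcal Eg|_{t=0}=g_j$ for $j\le3$ and $\mathcal Eg=0$ for $t\ge r$. With $F=(F_0,\dots,F_3)$, define coefficientwise

$$
D_j(x',t)=\int_{-6r}^t\big(\partial_t^j\mathcal E[F(\cdot,s)]\big)(x',t-s)\,\mathrm ds,\qquad0\le j\le4.
$$

These series have no constant term and vanish for $|t|\ge5r$. They satisfy $\partial_tD_j=D_{j+1}+F_j$ for $j\le3$. Therefore $R=W_0^\circ-D_0$ satisfies

$$
j^4R=\mathbf W^\circ-\mathbf D,\qquad\mathbf D=(\partial_{x'}^iD_j)_{|i|+j\le4}. \tag{19}
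$$

To estimate $\mathbf D$, we need $4-j$ tangential derivatives of $W_{j+1}$, which is one more than $\mathbf W$ contains. For $|t|<4r$, however, $W_{j+1}$ depends on $x'$ and $\xi$ only through $x'+\xi$. One tangential derivative is thus a combination of the derivatives $\partial_{\xi_i}$, with smooth coefficients depending only on $x'$. Now (16) and Lemma 4.1(a) give

$$
[\![\mathbf D]\!]_{\mathcal Y}\le C\int|b'|\,\mathrm ds\ \Big([\![\eta\mathbf W]\!]_{\mathcal Y}+\sum_i[\![\eta\,\partial_{\xi_i}\mathbf W]\!]_{\mathcal Y}\Big)\le C\Big(\rho+\frac\tau\rho\Psi\Big). \tag{20}
$$

*Step 4: Closing the estimate.* For $|t|>5r$ we have $R=z_\varepsilon-z_{\varepsilon+\eta}$, and we extend $R$ to $\Omega$ by this formula. Its coefficients then belong to $X$. Outside $\{|t|\le5r\}$ the equation for $z_\varepsilon$ is affine and independent of $\varepsilon$, so $\mathcal LR=0$ there. In $U$ we have $\mathcal LR=\mathcal N'(\mathbf W^\circ-\mathbf D)$. Applying Lemma 4.2 to each coefficient and using (18)–(20), we get

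$$
\Psi+[\![R]\!]_X\le C_1\Big(\rho+\frac\tau\rho\Psi+\frac{\Psi^2}\kappa\Big)
$$

with some $C_1\ge1$, whenever $\tau\le\rho$ and $\rho+\Psi\le c\kappa$.

Choose $\tau=\rho/(2C_1)$ and absorb the middle term. Then $\Psi$ is a polynomial in $\rho$ that vanishes at zero. Lemma 4.1(c) gives $\Psi+[\![R]\!]_X\le C\rho$ for $\rho\le c\kappa$, independently of $L$. Consequently,

$$
\|\partial_\eta^l\mathbf W(0,0)\|_{\mathcal Y}+\|\partial_\eta^lR(0,0)\|_X\le\kappa\,(C/\kappa)^l\,l!^{\sigma+1}\qquad(l\ge1). \tag{21}
$$

The coefficients of $\mathbf W$ are continuous, so their bounds hold at every point.

*Step 5: Return to a fixed point.* By (6), it suffices to treat $z_\varepsilon(x)$ and $Az_\varepsilon(x)$. If $x$ lies outside $\{|t|\le3r\}$, choose $b$ with support in $[-r,r]$. Then $R=z_\varepsilon-z_{\varepsilon+\eta}$ near $x$ for $\xi=0$, and (21) proves the assertion.

Otherwise write $x=\Phi(x',t_0)$ with $|t_0|\le3r$. The hypothesis and (12) imply $t_0\notin J_\varepsilon$. For each $b_0\in[-1,1]$, linear interpolation gives a function $b$ with (16) and $b(t_0)=b_0$, however close $t_0$ is to the layer. Thus (21) bounds

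$$
(\partial_\varepsilon+b_0\partial_t)^l\,j^4w_\varepsilon(x',t_0)\qquad\text{for all }|b_0|\le1.
$$

The coefficients of a polynomial of degree $l$ are bounded by $C^l$ times its maximum on $[-1,1]$. Hence $j^4w$ is of type $(\kappa,\sigma+1)$ in the variables $(t,\varepsilon)$ at $(t_0,\varepsilon)$. The same holds for $H=t+\chi w$, for $z_\varepsilon\circ\Phi$ and for $(Az_\varepsilon)\circ\Phi$, since these are Gevrey functions of $(x',t,j^4w)$.

When $x$ is kept fixed, $t_0$ becomes a function of $\varepsilon$, determined by $H(t_0(\varepsilon),\varepsilon)=\text{const}$. Recall that $\partial_tH\ge1/2$. We apply Lemma 4.1, with $\sigma+1$ in place of $\sigma$, to the series $v=t_0(\varepsilon+\xi)-t_0(\varepsilon)$ in one variable $\xi$. Part (b) gives $[\![v]\!]\le C(\rho+[\![v]\!]^2/\kappa)$ whenever $\rho+[\![v]\!]\le c\kappa$. By part (c), the function $t_0$ is of type $(\kappa,\sigma+1)$. A last composition proves the assertion. □

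**Corollary 4.4.** *The extrapolation error satisfies*

$$
E\le\kappa\,\big(C\,m^\sigma\varepsilon_m/\kappa\big)^m. \tag{22}
$$

*Proof.* Let $x\in\Omega^\pm$. By (8), the functions $\varepsilon\mapsto z_{\pm\varepsilon}(x)$ and $\varepsilon\mapsto y_{\pm\varepsilon}(x)$ are continuous on $[0,\varepsilon_m]$. By (9), Theorem 4.3 applies on $(0,\varepsilon_m]$. The remainder formula for polynomial interpolation bounds the error at zero by $2\kappa(C/\kappa)^mm!^\sigma\varepsilon_1\cdots\varepsilon_m$. □

## 5 Error estimates for the smoothed problems

Define $\tilde y_h,\tilde z_h\in V_h$ by

$$
a(\tilde y_h,v_h)=Q(u_\varepsilon v_h)\quad\forall v_h\in V_h,\qquad\alpha\tilde z_h=S_h(y_{d,h}-\tilde y_h).
$$

The next lemma adapts the nodal monotonicity argument of Rösch and Wachsmuth [2016, Section 3].

**Lemma 5.1.** *We have $\|y_{\varepsilon,h}-\tilde y_h\|_{L^2}+\|z_{\varepsilon,h}-\tilde z_h\|_{L^2}\le C\|\tilde z_h-z_\varepsilon\|_{M_L}$.*

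*Proof.* Let $e=u_{\varepsilon,h}-u_\varepsilon$ in the nodes. Since $0\le P_\varepsilon'\le2$ and $\omega_i\ge0$,

$$
\tfrac12\|e\|_{M_L}^2\le Q\big(e\,(z_{\varepsilon,h}-z_\varepsilon)\big)=Q\big(e\,(\tilde z_h-z_\varepsilon)\big)-\alpha^{-1}\|y_{\varepsilon,h}-\tilde y_h\|_{L^2}^2.
$$

Young's inequality gives the bound for the state. The other bound follows from $\alpha(z_{\varepsilon,h}-\tilde z_h)=S_h(\tilde y_h-y_{\varepsilon,h})$. □

### 5.1 Finite elements

Let $\Omega$ be a convex polygon in $\mathbb R^2$ or a torus. Let $\varrho$ be the distance to the nearest corner, with $\varrho\equiv1$ on the torus. For $k'\ge k\ge2$ and $h\le1/2$ we require the following.

- The simplicial meshes are conforming and shape regular. Each cell $T$ either lies in $\{\varrho\le h^{k+1}\}$, in which case we call it a *corner cell*, or satisfies $h_T\le h\min_T\varrho$.
- $V_h$ is generated by a fixed Lagrange element whose local space contains all polynomials of degree $k$ and has degree at most $k'$.
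- $Q$ is generated by a fixed rule with nonnegative weights that is exact for the degree $k+k'-2$.
- $y_{d,h}$ is the Lagrange interpolant of $y_d$, without boundary conditions.

Such meshes exist with $O(h^{-2}|\ln h|)$ cells on a polygon and $O(h^{-d})$ cells on a torus. Both elements used by Rösch and Wachsmuth [2016] are covered. The quadrature nodes need not be Lagrange nodes, so every degree is available. We write $I_h$ for the interpolation and $R_h$ for the Ritz projection.

**Lemma 5.2.** *Let $y_d\in C^\infty(\bar\Omega)$, and let the family $y_d^\kappa$ be bounded in every $C^j(\bar\Omega)$. Then, for $\varepsilon\neq0$,*

$$
\|y_{\varepsilon,h}-y_\varepsilon\|_{L^2}+\|z_{\varepsilon,h}-z_\varepsilon\|_{L^2}\le C\Big((h/|\varepsilon|)^{k+1}|\ln h|^{1/2}+\|y_d^\kappa-y_d\|_\infty\Big).
$$

*Proof.* We first show that

$$
|D^jv|\le C(|\varepsilon|\varrho)^{-j}\qquad\text{for }v\in\{u_\varepsilon,y_\varepsilon,z_\varepsilon\},\quad0\le j\le k+1. \tag{23}
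$$

Near $\Gamma$ we use induction on shrinking tubes. If $|D^iz_\varepsilon|\le C|\varepsilon|^{1-i}$ for $1\le i\le j$, the same holds for $u_\varepsilon$, because $|P_\varepsilon^{(i)}|\le C|\varepsilon|^{1-i}$. Interior regularity then gives the next bound for $y_\varepsilon$ and $z_\varepsilon$. Outside $\{|t|<r\}$, the pair $(y_\varepsilon,z_\varepsilon)$ is a bounded solution of a linear elliptic system with constant coefficients and smooth data. There (23) follows from the scaled estimates on balls and half balls of radius $c\varrho$.

Let $v\in\{y_\varepsilon,z_\varepsilon\}$. Outside the corner cells, (23) gives

$$
|v-I_hv|\le C(h/|\varepsilon|)^{k+1},\qquad|\nabla(v-I_hv)|\le Ch^k|\varepsilon|^{-k-1}\varrho^{-1}.
$$

The corner cells have diameter $O(h^{k+1})$ and total area $O(h^{2k+2})$, and $v$ is bounded in $H^2\cap L^\infty$. Integration and the Aubin–Nitsche argument yield

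$$
\|v-R_hv\|_{L^2}+\|v-I_hv\|_{L^2}+\|v-I_hv\|_{M_L}\le C(h/|\varepsilon|)^{k+1}|\ln h|^{1/2}. \tag{24}
$$

Next consider the quadrature error $\mathcal Q(v_h)=Q(u_\varepsilon v_h)-(u_\varepsilon,v_h)_{L^2}$. The corner cells contribute at most $Ch^{k+1}\|v_h\|_{L^2}$. On any other cell, split $v_h$ into its mean and a remainder. For the mean, subtract from $u_\varepsilon$ a Taylor polynomial of degree $k$. For the remainder, use the degree $k-2$. The resulting polynomial products are integrated exactly. By (23), the cell contributes at most

$$
C(h/|\varepsilon|)^{k+1}\|v_h\|_{L^1(T)}+C(h/|\varepsilon|)^{k-1}h_T\|\nabla v_h\|_{L^1(T)}.
$$

Hence $|\mathcal Q(v_h)|\le Ch^k|\varepsilon|^{-k-1}\|v_h\|_{H^1}$. If $v_h$ is piecewise linear, we can use the degree $k-1$ for the remainder, and $h^k$ improves to $h^{k+1}$.

Let $S_h^1$ be the piecewise linear Galerkin operator. Then $\|S_hg-S_h^1g\|_{H^1}\le Ch\|g\|_{L^2}$, and therefore

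$$
(\tilde y_h-R_hy_\varepsilon,g)_{L^2}=\mathcal Q(S_h^1g)+\mathcal Q(S_hg-S_h^1g)\le C(h/|\varepsilon|)^{k+1}\|g\|_{L^2}.
$$

Together with (24), this bounds $\|\tilde y_h-y_\varepsilon\|_{L^2}$. The identity

$$
\alpha(\tilde z_h-R_hz_\varepsilon)=S_h(y_{d,h}-y_d^\kappa+y_\varepsilon-\tilde y_h)
$$

then bounds $\|\tilde z_h-z_\varepsilon\|_{L^2}$. Since $\|v_h\|_{M_L}\le C\|v_h\|_{L^2}$ on $V_h$, estimate (24) gives the same bound for $\|\tilde z_h-z_\varepsilon\|_{M_L}$. Lemma 5.1 finishes the proof. □

### 5.2 Trigonometric polynomials

On the torus, let $V_h$ consist of the trigonometric polynomials of degree at most $n$ in each variable. We use the uniform grid with $N=(2n+1)^d$ nodes and equal weights. Let $I_h$ be trigonometric interpolation, and put $y_{d,h}=I_hy_d^\kappa$.

**Lemma 5.3.** *If (5) holds with $U_0=\Omega$, then, for $\varepsilon\ne0$,*

$$
\|y_{\varepsilon,h}-y_\varepsilon\|_\infty+\|z_{\varepsilon,h}-z_\varepsilon\|_\infty\le C\,n^{d/2}|\varepsilon|^{-d}\exp\big(-c(|\varepsilon|n)^{1/\sigma}\big).
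$$

*Proof.* Consider the series $v=z_\varepsilon(\cdot+\xi)-z_\varepsilon$ with coefficients in $L^\infty$. With $a_0=P_\varepsilon'(z_\varepsilon)$, equation (6) gives

$$
(\alpha+S^2a_0)v=S\big(y_d^\kappa(\cdot+\xi)-y_d^\kappa\big)-S^2\big(P_\varepsilon(z_\varepsilon+v)-P_\varepsilon(z_\varepsilon)-a_0v\big).
$$

Both $P_\varepsilon$ and $y_d^\kappa$ are of type $(|\varepsilon|,\sigma)$. Lemmas 3.1 and 4.1(b) yield $[\![v]\!]\le C(\rho+[\![v]\!]^2/|\varepsilon|)$ whenever $\rho+[\![v]\!]\le c|\varepsilon|$. By Lemma 4.1(c), the function $z_\varepsilon$ is of this type, and hence so is $u_\varepsilon$.

Optimizing over the order of differentiation, we bound the Fourier coefficients of $u_\varepsilon$ and $y_d^\kappa$ at frequency $\zeta$ by $C\exp(-c|\varepsilon\zeta|^{1/\sigma})$. Their interpolation errors in $L^\infty$ are thus at most $C|\varepsilon|^{-d}\exp(-c(|\varepsilon|n)^{1/\sigma})$. The same bound holds for $\tilde y_h-y_\varepsilon$ and $\tilde z_h-z_\varepsilon$, because $\tilde y_h=SI_hu_\varepsilon$ and $\alpha\tilde z_h=S(y_{d,h}-\tilde y_h)$. It remains to use Lemma 5.1 and $\|v_h\|_\infty\le N^{1/2}\|v_h\|_{L^2}$. □

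## 6 Error estimates for the optimal control problem

We now insert (22) and the results of Section 5 into (11). The parameters are chosen from the resolution and the smoothness class alone.

**Theorem 6.1.** *Assume (T) and $y_d\in C^\infty(\bar\Omega)$. Let the domain and the discretization be as in Section 5.1. Then the approximations (4) satisfy the following bounds for all sufficiently small $h$.*

*(a) Let $0<\delta<1$ and $\delta'=\delta/(3k+3)$. Choose $\kappa=h^{\delta'}$, $\varepsilon_m=\kappa^2$ and a fixed $m\ge(k+1)/\delta'$. Then*

$$
\|u^*-\bar u\|_{L^2}+\|y^*-\bar y\|_{L^2}+\|z^*-\bar z\|_{L^2}\le C_{\delta,m}\,h^{k+1-\delta}.
$$

*(b) Let $y_d$ also be Gevrey near $\Gamma$. Choose $m=\lceil(k+1)|\ln h|\rceil$, $\kappa=1/m$ and $\varepsilon_m=m^{-\sigma-2}$. Then the same error is at most*

$$
C\,h^{k+1}|\ln h|^{(k+1)(\sigma+4)+3/2}.
$$

*Proof.* For (a), extend $y_d$ smoothly and convolve it at the scale $\kappa$ with a compactly supported Gevrey kernel. Let the kernel have integral one and vanishing moments of orders $1,\dots,m$. This gives an admissible family that is bounded in every $C^j(\bar\Omega)$, with $\|y_d^\kappa-y_d\|_\infty\le C\kappa^m\le Ch^{k+1}$. The family enters only the analysis. By (22), we have $E\le C\kappa^m$ as well. Lemma 5.2 gives $\|e_h\|_{L^2}\le Ch^{k+1-2\delta/3}|\ln h|^{1/2}$. Here the constants depend on the fixed number $m$.

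For (b), take $y_d^\kappa=y_d$. Then $E\le(C/m)^m\le Ch^{k+1}$. Since $\varepsilon_1=m^{-\sigma-4}$, Lemma 5.2 gives $\|e_h\|_{L^2}\le Cm\,(h\,m^{\sigma+4})^{k+1}|\ln h|^{1/2}$.

In both cases Theorem 3.3 yields the assertion. □

**Theorem 6.2.** *Let $\Omega$ be a torus of dimension $d\ge2$, assume (T), and use the discretization of Section 5.2. With the parameters and the data $y_d^\kappa$ given in the proof, the following bounds hold for all sufficiently large $n$.*

*(a) If $y_d\in C^s(\Omega)$ with noninteger $s>3$, and $0<\delta<1$, then*

$$
\|u^*-\bar u\|_\infty+\|y^*-\bar y\|_\infty+\|z^*-\bar z\|_\infty\le C_\delta\,n^{-s-2+\delta},
$$

*and $m$ is independent of $n$.*

*(b) If $y_d$ is Gevrey and $0<\gamma<1/(2\sigma+2)$, the same error is at most $C_\gamma\exp(-n^\gamma)$. For analytic $y_d$, every $\gamma<1/4$ is reached by choosing $\sigma$ close to one.*

*If $\Gamma\ne\emptyset$, the computed inactive set $\{|Z_h^+|\le1\}$ agrees with $\{|\bar z|\le1\}$ outside a neighborhood of $\Gamma$ whose width obeys the same bounds.*

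*Proof.* For (a), take $\beta=\min(s-3,1/2)$. Let $\phi\in C_c^\infty((-1,1)^d)$ be even and equal to one near zero. Define $y_d^\kappa$ by multiplying the Fourier coefficients of $y_d$ by $\phi(\kappa\zeta)$. The inequalities of Jackson and Bernstein give (5) with $U_0=\Omega$. Since $Sy_d\in C^{s+2}$, we also have $\|S(y_d^\kappa-y_d)\|_\infty\le C\kappa^{s+2}$. Choose

$$
\delta'=\frac{\delta}{2(s+2)},\qquad\kappa=n^{-1+2\delta'},\qquad\varepsilon_m=n^{-1+\delta'},\qquad m=\Big\lceil\frac{s+2}{\delta'}\Big\rceil.
$$

Then $\kappa^{s+2}=n^{-s-2+\delta}$ and $E\le C_\delta n^{-s-2}$. Since $\varepsilon_1n=n^{\delta'}/m^2$, Lemma 5.3 shows that $\|e_h\|_\infty$ decays faster than every power of $n$.

For (b), take $y_d^\kappa=y_d$ and

$$
\delta'=\frac13\Big(\frac1\gamma-2\sigma-2\Big),\qquad m=\lceil n^\gamma\rceil,\qquad\kappa=m^{-\delta'},\qquad\varepsilon_m=m^{-\sigma-2\delta'}.
$$

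Then $E\le(Cm^{-\delta'})^m\le C_\gamma e^{-m}$. Moreover, $\varepsilon_1n\ge c_\gamma m^{\sigma+\delta'}$, so Lemma 5.3 gives $\|e_h\|_\infty\le C_\gamma e^{-m}$.

Theorem 3.3 proves all assertions. □

**Remark 6.3.** The exponent $s+2$ cannot be improved even if the constraints are inactive. In that case $\bar u=\bar z=(\alpha A^2+1)^{-1}Ay_d$, and this operator is an isomorphism from $C^s$ onto $C^{s+2}$. Trigonometric polynomials approximate this class only at the rate $n^{-s-2}$. By Proposition 2.1, the unsmoothed scheme on the same grids is limited to $n^{-2}$ in the worst case, even for Gevrey data.

**Remark 6.4.** In the Dirichlet and periodic cases, (T) holds for an open and dense set of targets in $C(\bar\Omega)$. The inclusion $\Gamma\subset\Omega$ is automatic. Openness follows from the proof of (7) and interior regularity. For density, approximate $A\bar z$ uniformly by a smooth function $g$. By Sard's theorem, $\pm1$ are regular values of $z=\lambda Sg$ for some $\lambda$ arbitrarily close to one. This $z$ is the scaled adjoint state for the nearby target $\alpha Az+SP_0(z)$.

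## 7 An algorithmic approach

**Algorithm**

1. Choose the mesh, and choose $m,\kappa,\varepsilon_m$ as in Section 6.
2. Solve (1) for $\varepsilon=\pm\varepsilon_1,\dots,\pm\varepsilon_m$.
3. Evaluate (4).

The problems in step 2 are independent and share all matrices. Their conditioning does not deteriorate as $\varepsilon\to0$. Indeed, put $H_\varepsilon(z)=\int_0^zP_\varepsilon$. System (1) is equivalent to minimizing

$$
\tfrac12\|v_h\|_{L^2}^2-(y_{d,h},v_h)_{L^2}+\alpha\,Q\big(H_\varepsilon(S_hv_h/\alpha)\big)
$$

over $v_h\in V_h$, with $z_h=S_hv_h/\alpha$. If $\|v_h\|_{M_L}^2\le C_Q\|v_h\|_{L^2}^2$ on $V_h$, the spectrum of the $L^2$-Hessian lies in $[1,1+2C_Q/\alpha]$. The gradient method therefore converges linearly, at a rate independent of the mesh size, $\varepsilon$ and $\kappa$.

On the torus, one gradient step costs $O(N\log N)$ operations by the fast Fourier transform. Here we count an evaluation of $P_\varepsilon$, of $y_d$ or of a Fourier coefficient of $y_d$ as one operation. The accuracy in Theorem 6.2(a) is thus reached with $O(N\log^2N)$ operations. In the setting of Theorem 6.2(b), the work needed for a tolerance $\mathrm{tol}$ is bounded by a power of $\ln(1/\mathrm{tol})$.

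These results are asymptotic. We have not optimized the number of problems or the exponents in the logarithmic and exponential bounds, and we report no numerical experiments. Degenerate kinks are not covered. Neither are kinks that meet $\partial\Omega$, except on Neumann cubes whose even reflection satisfies the hypotheses on the torus.
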